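\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\Err}{\mathcal{E}}

\title{\LARGE \bf Minimax Rates for Nonuniform Line Coverage\\ from Noisy Scalar Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ mobile agents on an interval that use noisy samples to find the optimal coverage positions of an unknown density, bounded above and away from zero. The agents share a clock and sense the exact distances to their two neighbors, but have no memory and send no messages. Davison, Leonard, Olshevsky and Schwemmer obtained a mean square error of $O(n^5/t)$ per agent after $t$ steps. We give a protocol whose largest error has mean square $O(1/(nt))$ for all $t\ge 96n$. It needs no estimate of $n$ and no smoothness of the density, and it tolerates independent zero-mean noise of bounded variance. In the worst case, both the rate and the linear waiting time are optimal up to constant factors. The protocol is discontinuous: it keeps data in the low-order digits of the positions. We also analyze the earlier protocol. Under its original assumptions, with $n$ known up to a constant factor, its error is $O(n^2/t)$ at all times and $O(n/t)$ as $t\to\infty$, and no admissible stepsize improves either order.
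\end{abstract}

\section{Introduction}

A team of mobile sensors can collect many more measurements than a single vehicle, so one expects a large team to learn its environment quickly. However, when each vehicle interacts only with its neighbors, information spreads slowly and local errors can accumulate across the network. It is therefore not clear whether a larger team will position itself more accurately or less.

We study this question for coverage control, in which agents seek positions that minimize the largest distance from a point of the domain to the nearest agent. In the \emph{nonuniform} problem, distance is weighted by a density field, which may represent the difficulty of crossing the terrain. Our domain is a line segment, as in the patrol of a border or the sampling of a water column. The density is unknown and can be observed only through noisy measurements at single points.

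We mention only the work closest to ours. Distributed coverage laws based on Voronoi partitions were developed in \cite{CMKB}, and the density-weighted distance comes from \cite{LL}. On the line, Leonard and Olshevsky \cite{LO} gave a memoryless law that converges in essentially $n^2$ rounds, and a law with memory and messages that converges in essentially $n$ rounds. Both use exact integrals of the density. Laws using finitely many measurements were examined in \cite{DSL}. Unknown environments have also been treated through stochastic gradients driven by observed events \cite{LP} and through Gaussian regression \cite{Carron}.

Our starting point is the paper of Davison, Leonard, Olshevsky and Schwemmer \cite{DLOS}. Their protocol takes three noisy samples per agent per step and converges almost surely. If $n$ is known up to a constant factor, its mean square error per agent is $O(n^5/t)$. We know of no better bound for this problem. For comparison, the optimal positions are quantiles of the density, and $n$ sensors that report to a fusion center can estimate a quantile from independent draws at the rate $1/(nt)$ \cite{RW}.

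We show that the rate $1/(nt)$ is attainable in the setting of \cite{DLOS}, by agents that have a common clock and exact distances to their neighbors, but no memory and no messages. This improves the bound of \cite{DLOS} by a factor of order $n^6$, in a stronger norm and under weaker assumptions on the density and the noise. The bound holds after $O(n)$ steps, and we prove worst-case lower bounds matching both the rate and this waiting time.

Our protocol stores numbers in small displacements of the agents. This idea comes from distributed computing, where robots signal by moving \cite{DDPS} and memoryless robots keep variables in distances \cite{Meeting,Turing}. It relies on exact distance sensing much more heavily than the protocol of \cite{DLOS} does. We therefore also determine the order of the error of that protocol, which answers the request in \cite{DLOS} for sharper guarantees.

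Section~\ref{sec:background} gives the model and summarizes the results. Section~\ref{sec:main} presents the new protocol, its analysis and the lower bounds. Section~\ref{sec:old} analyzes the protocol of \cite{DLOS}.

\section{Background and summary of the results}\label{sec:background}

There are $n\ge2$ agents, with positions $x_1^{(t)}\le\dots\le x_n^{(t)}$ in $[0,1]$ at time $t$. The initial positions are arbitrary and may coincide. We set $x_0=0$ and $x_{n+1}=1$, call $g_j=x_{j+1}-x_j$ the $j$th \emph{gap} $(0\le j\le n)$, and omit $t$ when it is clear.

The density is a Borel function $\rho:[0,1]\to[1,\rmax]$. With $F(x)=\int_0^x\rho(z)\,dz$, the coverage metric is
\[
\Phi(x)=\max_{z\in[0,1]}\ \min_{1\le i\le n}|F(z)-F(x_i)|.
\]
Its unique ordered minimizer $x^*$ is given by
\begin{equation}\label{eq:opt}
F(x_i^*)=q_iF(1),\qquad q_i=\frac{2i-1}{2n};
\end{equation}
see \cite[Lemma 2]{LO} and \cite{DLOS}. The mean square error per agent is
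\[
\Err_t=E\Big[\tfrac1n\|x^{(t)}-x^*\|_2^2\Big]\le E\|x^{(t)}-x^*\|_\infty^2 .
\]

A sample at $z$ returns $\widehat\rho(z)=\rho(z)+w$. The noises $w$ have mean zero and variance at most $\sigma^2$, and are independent of each other and of the agents' private randomness. We write
\[
v=\rmax^2+\sigma^2\ge1 .
\]

A \emph{distributed protocol} is a randomized rule that all agents apply simultaneously at each step. Agent $i$ is given the time $t$, its left and right gaps, and whether each of these gaps ends at an endpoint of $[0,1]$. It may sample at points of $[x_{i-1},x_{i+1}]$, specified relative to its own position, and it then moves to a point of that interval. The rule must preserve the order of the agents. An agent is not told its index or its absolute position, retains nothing between steps, and sends no messages.

The protocol of \cite{DLOS} is of this kind. Its analysis uses a further assumption:
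\begin{itemize}
\item[(A)] $\rho$ is differentiable with $\|\rho'\|_\infty<\infty$, the noise satisfies $|w|\le M$, all samples are nonnegative, and the agents know $\rmax$ and $M$.
\end{itemize}
Under (A), if the agents also know a bound $U\ge n$, then \cite[Theorem 1]{DLOS} gives $\Err_t=O(nU^4/t)$. Thus $O(n^5/\epsilon)$ steps suffice for error $\epsilon$ when $U=O(n)$. We reduce this to
\[
O\Big(n+\frac1{n\epsilon}\Big)
\]
steps, without (A) and without $U$. The constant depends only on $v$. For fixed $\rmax\ge2$ and $\sigma>0$, and for $\epsilon<1/32$, this order is optimal in the worst case over densities, noise laws and initial positions, among distributed protocols with at most three samples per agent per step.

\section{Nonuniform line coverage at the minimax rate}\label{sec:main}

We first explain the idea. Divide $[0,1]$ into $n$ cells of length about $1/n$, and let each agent take $N$ samples in one cell. The estimated mass of a cell has variance of order $1/(n^2N)$. The partial sums of these masses therefore estimate $F$ with variance of order $1/(nN)$, which by \eqref{eq:opt} is the accuracy we want. Passing the partial sums along the line takes $O(n)$ steps, which is affordable when $N\ge n$. A second pass of samples then locates each quantile within its cell, without any use of smoothness. Since $n$ is unknown, we repeat the procedure with $N$ doubled each time.

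This computation requires memory and communication. To obtain them, the agents first move to distinct points of a fine lattice. Each agent then represents its state by a much smaller offset from its lattice point. A gap reveals only the difference of two offsets, so we choose offsets whose nonzero differences are all distinct. Such a set is called a Sidon set, and our quadratic construction is a variant of that of Erd\H{o}s and Tur\'an \cite{ET}.

\subsection{A formal statement of the protocol}

Time is divided into \emph{epochs} of sizes $N=2,4,8,\dots$. The epoch of size $N$ has $12N$ steps, so it runs from time $12(N-2)$ to time $24(N-1)$. It consists of six stages of fixed lengths, and the clock tells each agent which step of which stage to perform. Put $\delta=N^{-4}$.

\smallskip
\noindent\textbf{Stage 1: align} ($3N$ steps).
\begin{itemize}
\item[(a)] For $N$ steps, each agent moves left by the remainder of its left gap modulo $\delta$.
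\item[(b)] For $k=N,N-1,\dots,1$, each agent whose left gap exceeds $k\delta$ moves left by $k\delta$.
\item[(c)] For $k=N,N-1,\dots,1$, each agent whose right gap exceeds $k\delta$ moves right by $k\delta$.
\end{itemize}
If $N\ge n$, this leaves the agents at multiples $X_i$ of $\delta$, called their \emph{sites}, with
\begin{equation}\label{eq:sites}
0=X_0<X_1<\dots<X_n<X_{n+1}=1
\end{equation}
(Lemma~\ref{lem:align}). We describe Stages 2--6 as though each agent had a state, initially blank, and could read its neighbors' states and the distances to their sites. Afterwards we explain how the positions supply this information.

\smallskip
\noindent\textbf{Stage 2: count} ($N$ steps). The agent next to $0$ records the label $1$ and its site. A blank agent whose left neighbor has label $i-1$ records the label $i$, and computes and records $X_i$.

Set $a_1=0$ and $a_j=X_j$ for $2\le j\le n+1$. The \emph{cell} of agent $j$ is $[a_j,a_{j+1}]$, and its length is $\ell_j$. To \emph{scan} its cell, the agent cuts it into $N$ equal pieces and takes one sample at a uniformly random point of each piece, from left to right, at most one per step. Each sample is clipped to $[-N,N]$, rounded toward zero to a multiple of $1/N$, and multiplied by $\ell_j/N$. We call the result a \emph{reading}. Only the running sum of the readings is stored.

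\smallskip
\noindent\textbf{Stage 3: weigh} ($N$ steps). Each agent $j$ scans its cell. Let $\widehat m_j$ be the sum of its readings.

\smallskip
\noindent\textbf{Stage 4: add} ($2N$ steps). With $S_0=P_0=0$, agent $j$ computes at step $j$
\[
S_j=S_{j-1}+\widehat m_j,\qquad P_j=\max\{\delta,P_{j-1},S_j\}.
\]
The numbers $n$ and $P_n$ are then copied leftward to all agents. Define the levels $\lambda_i=q_iP_n\in(0,P_n)$. Agent $j$ is \emph{responsible} for label $i$ if $P_{j-1}<\lambda_i\le P_j$. Exactly one agent is responsible for each label.

\smallskip
\noindent\textbf{Stage 5: locate} ($3N$ steps). Agent $j$ scans its cell again. Let $T_{j,r}$ be $P_{j-1}$ plus the sum of the first $r$ new readings. For each label $i$ for which it is responsible, it sends agent $i$ the point
\begin{equation}\label{eq:z}
z_i=a_j+\frac{r(i)\,\ell_j}{N},\qquad r(i)=\min\{r:\ T_{j,r}\ge\lambda_i\ \text{ or }\ r=N\}.
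\end{equation}
The letters $(i,z_i)$ are delivered as follows. Each agent has a leftbound and a rightbound slot, each holding at most one letter. At every step, each letter advances to the corresponding slot of the next agent in its direction, unless that agent is the addressee, who stores it.

An agent handles its labels in increasing order, and stops scanning when none remains. Suppose its current label is $i$ and it has taken $r$ readings. If $T_{j,r}<\lambda_i$ and $r<N$, it takes the next reading. Otherwise it posts $(i,z_i)$ in the slot pointing toward agent $i$, unless another letter is entering that slot at this step, in which case it waits. A letter to itself is simply stored.

\smallskip
\noindent\textbf{Stage 6: travel} ($2N$ steps). If $N<2n$, agent $i$ uses $q_i$ in place of $z_i$. Its \emph{target} is
\[
Y_i=\delta\big(i+\lfloor (N^4-n-1)z_i\rfloor\big).
\]
In each of the first $N$ steps, an agent with $Y_i<X_i$ changes its site to $\max\{Y_i,X_{i-1}+\delta\}$. In each of the last $N$ steps, an agent with $Y_i>X_i$ changes its site to $\min\{Y_i,X_{i+1}-\delta\}$.

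\smallskip
\noindent\textbf{Representing the states.} A state consists of a bounded number of fields, each empty or a multiple of $N^{-6}$ in $[-2N,2N]$. We can thus number the states $0,\dots,K-1$, where $K=N^{O(1)}$ depends only on $N$ and $0$ is the blank state. An agent with site $X_i$ and state $s_i$ stands at
\begin{equation}\label{eq:code}
x_i=X_i+u(s_i),\qquad u(s)=\frac{\delta\,(s+2Ks^2)}{16K^3}\in[0,\delta/8].
\end{equation}
The endpoints count as blank. At each step of Stages 2--6, an agent decodes its two gaps by Lemma~\ref{lem:decode}, carries out its instruction, and moves to the point that represents its new site and state.

Two safeguards cover the early epochs, in which $N<n$. First, an agent does nothing if its gaps cannot be decoded consistently or if its instruction cannot be carried out. Second, during Stages 2--6 each gap contains a \emph{fence}, at which any move that would cross it is stopped. The fence of gap $j$ lies at distance $\min\{g_j,\delta/2\}$ from the left end of the gap, except in the last $N$ steps of the epoch, when it lies at that distance from the right end.

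We call this rule the \emph{lattice coverage protocol}. It takes at most one sample per agent per step, and it does not depend on $n$, $\rmax$ or $\sigma$.

\subsection{Main results}

\begin{thm}\label{thm:main}
Let $\rho:[0,1]\to[1,\rmax]$ be Borel, and let the noises be independent with mean zero and variance at most $\sigma^2$. Under the lattice coverage protocol, from any initial configuration, $x^{(t)}\to x^*$ with probability one, and
\[
E\Big[\max_{1\le i\le n}\big|x_i^{(t)}-x_i^*\big|^2\Big]\le\frac{C(\rmax^2+\sigma^2)^2}{nt}\qquad\text{for all }t\ge96n,
\]
where $C=4\cdot10^5$.
\end{thm}

We have not optimized the numerical constants. The next theorem shows that the dependence on $n$ and $t$ is optimal, even for densities and noise laws allowed by (A).

\begin{thm}\label{thm:lower}
(i) Let $0<M\le1$, and let the noise have density $M^{-1}\cos^2(\pi w/2M)$ on $[-M,M]$. Consider any algorithm, possibly centralized, that takes at most $3n$ samples per step at adaptively chosen points. For each $t\ge1$ there is $\theta\in[0,1]$ such that, for $\rho(z)=1+\theta z$,
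\[
\Err_t\ge\frac{M^2}{125000\,nt}.
\]
(ii) If $\rho\equiv1$ and all agents start at $1$, then every distributed protocol has $\Err_t\ge1/32$ for $t\le n/2$.
\end{thm}

\subsection{Proofs}

We first check that the rule is a distributed protocol. This must hold in the early epochs too, when the states may be meaningless.

\begin{prop}
At every step, each agent moves to a point between the current positions of its neighbors, and the order of the agents is preserved.
\end{prop}
\begin{proof}
In a step of Stage 1, all moves are in the same direction, and no agent moves farther than the gap on that side. In the other stages, agent $i$ ends between the fences of gaps $i-1$ and $i$. Two adjacent agents compute the same fence for their common gap.
\end{proof}

The proof of Theorem~\ref{thm:main} has two parts. The next three lemmas show that an epoch with $N\ge n$ runs as described, whatever happened before it. We then bound the error of the targets in terms of the cell lengths, and control those lengths by induction over the epochs.

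\begin{lem}\label{lem:align}
If $N\ge n$, Stage 1 ends with the agents at multiples of $\delta$ satisfying \eqref{eq:sites}. Throughout the stage, each agent stays within $1/(N+1)$ of its starting point.
\end{lem}
\begin{proof}
Since $(N+1)(N+3)<2N^3$ for $N\ge2$, we have
\begin{equation}\label{eq:small}
N\delta+\tfrac12N(N+1)\delta<\frac1{N+1}.
\end{equation}
The left side bounds the total motion of an agent in either direction, which proves the second claim.

By induction, after $i$ steps of (a), agents $1,\dots,i$ are at multiples of $\delta$ and do not move again during (a). Parts (b) and (c) keep all agents on the lattice. They also keep positive gaps positive, because a gap loses $k\delta$ only if it exceeds $k\delta$.

At the end of (a), some gap $j$ has length at least $1/(N+1)>N\delta$. If a gap with index less than $n$ exceeds $k\delta$ at the step of (b) with parameter $k$, then after that step the next gap to the right is at least $k\delta>(k-1)\delta$. Starting from gap $j$ and applying this at most $n\le N$ times, we see that gaps $j,\dots,n$ are positive after (b). Gap $j$ loses at most $N(N+1)\delta/2$ during (b), so by \eqref{eq:small} it still exceeds $N\delta$. The same argument applied to (c) makes gaps $0,\dots,j$ positive.
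\end{proof}

\begin{lem}\label{lem:decode}
Let $g=k\delta+u(s')-u(s)$, where $k$ is an integer and the states $s,s'$ are either distinct or both zero. Then $g$ determines $k$, $s$ and $s'$.
\end{lem}
\begin{proof}
Since $|u(s')-u(s)|\le\delta/8$, the integer nearest to $g/\delta$ is $k$. Hence $g$ determines the integer
\[
(s'-s)+2K(s'-s)(s'+s).
\]
As $|s'-s|<K$, its residue modulo $2K$ determines $s'-s$. If this difference is zero, then $s=s'=0$. Otherwise we can solve for $s'+s$.
\end{proof}

\begin{lem}\label{lem:run}
If $N\ge n$, the safeguards never intervene and each stage finishes in its allotted time. The sites are constant in Stages 2--5, and in Stage 6 each site moves monotonically to its target. Moreover, $|Y_i-z_i|\le(n+1)\delta$.
\end{lem}
\begin{proof}
We show by induction on the steps that \eqref{eq:sites} and \eqref{eq:code} hold with the intended states. They hold at the start of Stage 2 by Lemma~\ref{lem:align}, with all states blank. A nonblank state contains the agent's label, so adjacent states are distinct or both blank. By Lemma~\ref{lem:decode}, every agent decodes correctly. Its sample points are admissible, since $x_{j-1}\le a_j$ and $a_{j+1}\le x_{j+1}$ during Stages 3--5.

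Before the last $N$ steps, the new site of agent $i$ lies in $[X_{i-1}+\delta,X_i]$. Its left fence is at most $X_{i-1}+5\delta/8$ and its right fence is at least $X_i+\delta/2$. In the last $N$ steps, the new site lies in $[X_i,X_{i+1}-\delta]$, the left fence is below $X_i$, and the right fence is at least $X_{i+1}-\delta/2$. Offsets lie in $[0,\delta/8]$, so in both cases no fence is reached and \eqref{eq:sites} is preserved.

Stages 2--4 finish in time because $n\le N$. In Stage 5, until agent $j$ has dealt with all its labels, each of its steps is a reading, a posting or a wait. There are at most $N$ readings. Charge a posting to the letter posted (or stored), and a wait to the letter entering the slot. Letters never stop or turn back, so agent $j$ charges each of the $n$ letters at most once. All letters are therefore posted within $N+n$ steps and delivered within $N+2n\le3N$ steps.

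The levels increase with $i$, so \eqref{eq:z} gives $0\le z_1\le\dots\le z_n\le1$. The same holds when $z_i=q_i$. The formula for $Y_i$ then gives $0<Y_1<\dots<Y_n<1$ and $|Y_i-z_i|\le(n+1)\delta$. Put $Y_0=0$ and $Y_{n+1}=1$. If $X_{i-1}\le Y_{i-1}$, then $X_{i-1}+\delta\le Y_i$. By induction, $X_i\le Y_i$ from the $i$th step of Stage 6 onward. In the second half of the stage, the same induction from the right brings agents $n,n-1,\dots,1$ to their targets. No move passes a target, so each site moves monotonically.
\end{proof}

We turn to the statistical error. Write $\|Z\|_{L^2}=(EZ^2)^{1/2}$. For an epoch of size $N\ge n$, define
\[
\Delta_N=\max_i|Y_i-x_i^*|+\delta/8,\qquad \Lambda_N=E\big[\max_j\ell_j\big].
\]
By Lemma~\ref{lem:run}, $\|x-x^*\|_\infty\le\Delta_N$ at the end of the epoch.

\begin{lem}\label{lem:stat}
If $N\ge2n$, then $\|\Delta_N\|_{L^2}\le6\sqrt{v\Lambda_N/N}+6v/N$.
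\end{lem}
\begin{proof}
Let $b_{j,r}=a_j+r\ell_j/N$. The largest errors of the two scans are
\[
W=\max_j|S_j-F(a_{j+1})|,\qquad
W'=\max_{j,r}\big|T_{j,r}-P_{j-1}-\big(F(b_{j,r})-F(a_j)\big)\big|,
\]
where $r\ge0$ ranges over the values reached in Stage 5. Since $F$ is increasing and $F(a_2)\ge\delta$, the running maxima satisfy $|P_j-F(a_{j+1})|\le W$ for $0\le j\le n$. Consequently,
\[
|\lambda_i-F(x_i^*)|\le W,\qquad |T_{j,r}-F(b_{j,r})|\le W+W'.
\]

Let agent $j$ be responsible for $i$. Then $T_{j,0}<\lambda_i$, so $r(i)\ge1$ and $T_{j,r(i)-1}<\lambda_i$. Hence
\[
F(z_i-\ell_j/N)\le F(x_i^*)+2W+W'.
\]
In the other direction, either $T_{j,r(i)}\ge\lambda_i$, or else $z_i=a_{j+1}$ and $F(z_i)\ge P_j-W\ge\lambda_i-W$. In both cases $F(z_i)\ge F(x_i^*)-2W-W'$. As $\rho\ge1$, these inequalities give $|z_i-x_i^*|\le2W+W'+1/N$. By Lemma~\ref{lem:run} and the inequality $(n+2)\delta\le1/(2N)$,
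\begin{equation}\label{eq:delta}
\Delta_N\le2W+W'+\frac3{2N}.
\end{equation}

It remains to bound $W$ and $W'$. Clipping and rounding a number $y$ does not increase $|y|$, and changes $y$ by at most
\[
\frac1N+\max\{|y|-N,0\}\le\frac1N+\frac{y^2}{4N}.
\]
Given the past, a sample has second moment at most $v$. A reading in cell $j$ therefore has conditional variance at most $v\ell_j^2/N^2$. Its conditional mean differs from the integral of $\rho$ over its piece by at most $(\ell_j/N)\cdot5v/(4N)$. These biases contribute at most $5v/(4N)$ to each of $W$ and $W'$.

Now condition on the history up to the start of the epoch, which determines the cells, and subtract from each reading its conditional mean. In Stage 3 the centered readings are independent. By Doob's $L^2$ inequality, their largest absolute partial sum, taken from left to right, has second moment at most $4v\sum_j\ell_j^2/N$.

In Stage 5, whether agent $j$ takes a reading at a given step is determined by the past. The sum of its centered readings is thus a martingale in time, with total conditional variance at most $v\ell_j^2/N$. Its largest absolute value has second moment at most $4v\ell_j^2/N$. Bounding the maximum of these squares over $j$ by their sum gives $4v\sum_j\ell_j^2/N$ again.

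Finally, $\sum_j\ell_j^2\le\max_j\ell_j$ because $\sum_j\ell_j=1$. Hence both $\|W\|_{L^2}$ and $\|W'\|_{L^2}$ are at most $2\sqrt{v\Lambda_N/N}+5v/(4N)$. Substituting in \eqref{eq:delta} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N_0$ be the power of two with $n\le N_0<2n$. We claim that every epoch of size $N\ge2N_0$ satisfies
\begin{equation}\label{eq:ind}
\Lambda_N\le\frac{100v}{n},\qquad\|\Delta_N\|_{L^2}\le\frac{66v}{\sqrt{nN}}.
\end{equation}
By Lemma~\ref{lem:stat}, the first inequality implies the second.

Let $N=2N_0$. The preceding epoch uses $z_i=q_i$, so it ends with $|x_i-q_i|\le(n+2)N_0^{-4}\le1/N$. After alignment, $|X_i-q_i|\le2/N\le1/n$. The cells defined by the points $q_i$ have length at most $3/(2n)$. Thus $\ell_j\le4/n$ for all $j$, which proves \eqref{eq:ind} in this case.

Let $N\ge4N_0$, and assume \eqref{eq:ind} for $N/2$. After alignment, $|X_i-x_i^*|\le\Delta_{N/2}+1/N$. By \eqref{eq:opt}, the cells defined by $x^*$ have mass at most $3F(1)/(2n)$, and hence length at most $3\rmax/(2n)$. Since $N\ge4n$,
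\[
\Lambda_N\le\frac{3\rmax}{2n}+\frac{132v}{\sqrt{nN/2}}+\frac2N
\le\Big(\frac32+\frac{132}{\sqrt2}+\frac12\Big)\frac vn\le\frac{100v}{n}.
\]
This proves the claim.

Now consider any time $t$ in an epoch of size $N\ge4N_0$. During Stage 1, each agent is within $1/(N+1)$ of its starting point. Afterwards its site lies between its aligned position and its target. Since $1/(N+1)+\delta/8\le1/N$,
\[
\|x^{(t)}-x^*\|_\infty\le Z_N:=\max\{\Delta_{N/2}+1/N,\ \Delta_N\}.
\]
By \eqref{eq:ind},
\[
EZ_N^2\le\big((66\sqrt2+1)^2+66^2\big)\frac{v^2}{nN}\le\frac{14000\,v^2}{nN}.
\]
The epoch of size $4N_0$ starts before time $96n$, and $t\le24N$ throughout the epoch of size $N$. This gives the stated bound. Summing over the powers of two gives $E\sum_NZ_N^2<\infty$, so $Z_N\to0$ with probability one.
\end{proof}

Part (i) of Theorem~\ref{thm:lower} is an application of Le Cam's two-point method; see \cite[Chapter 2]{Tsybakov}. Part (ii) is a simple version of the linear-time barrier noted in \cite{LO}.

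\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) We may assume that exactly $m=3nt$ samples have been taken by time $t$. We compare the densities $1$ and $1+\theta z$, where $\theta=M/(2\sqrt m)\le1$. For the first, the optimum is $q=(q_i)$. Let $F$ and $x^*$ refer to the second. Then $F(x_i^*)-F(q_i)=\theta q_i(1-q_i)/2$, so $x_i^*-q_i\ge\theta q_i(1-q_i)/4$. The average of $q_i(1-q_i)$ is $1/6+1/(12n^2)$. Therefore
\[
d^2:=\tfrac1n\|x^*-q\|_2^2\ge\theta^2/576.
\]

Let $f$ be the noise density. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/(4M^2)$. Hence, for $|h|\le\theta$,
\[
\int\sqrt{f(w)f(w-h)}\,dw=1-\frac12\int\Big(\sqrt{f(w)}-\sqrt{f(w-h)}\Big)^2dw\ge1-\frac{\pi^2}{32m}.
\]
Let $p,p'$ be the joint densities of the algorithm's randomness and its $m$ observations in the two cases. Each sample point is determined by that randomness and the earlier observations. Integrating out the observations from last to first gives
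\[
\int\sqrt{pp'}\ge\Big(1-\frac{\pi^2}{32m}\Big)^m\ge1-\frac{\pi^2}{32}\ge\frac23 .
\]
By Cauchy--Schwarz, $\int\min\{p,p'\}\ge\frac12(\int\sqrt{pp'})^2\ge2/9$. For any output, the two losses add up to at least $d^2/2$. The two expected losses thus add up to at least $d^2/9$, and one of them is at least $d^2/18\ge M^2/(124416\,nt)$.

(ii) An agent whose neighbors are both at $1$ cannot move. By induction, agents $t+1,\dots,n$ are at $1$ at time $t$. For $t\le n/2$, it follows that
\[
\Err_t\ge\frac1{n^3}\sum_{k=1}^{n-t}\Big(k-\frac12\Big)^2\ge\frac{(n-t)^3}{4n^3}\ge\frac1{32}.\qedhere
\]
\end{proof}

\section{The randomized scalar coverage protocol}\label{sec:old}

The simulations in \cite{DLOS} converge much faster than the bound $O(n^5/t)$ suggests, and the authors ask for better guarantees. We now determine the correct powers of $n$ for their protocol.

Assume (A). Put $B=\rmax+M$, $c_0=c_n=2$, and $c_j=1$ for $0<j<n$. At each step, agent $i$ draws uniform points $l_i$ and $r_i$ in its left and right gaps, independently of the other agents. It takes three samples and updates
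\begin{equation}\label{eq:old}
x_i^{(t+1)}=x_i^{(t)}+\eta_th_i,\qquad
h_i=\widehat\rho(x_i)\big(c_ig_i\,\widehat\rho(r_i)-c_{i-1}g_{i-1}\,\widehat\rho(l_i)\big).
\end{equation}
Call a deterministic stepsize \emph{admissible} if $0\le\eta_t\le1/(8B^2)$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. In the notation of \cite{DLOS}, $\eta_t=\alpha(t)/(8B^2)$. For admissible stepsizes, the order is preserved and $x^{(t)}\to x^*$ with probability one \cite[Theorem 1 and Proposition 2]{DLOS}. Part (i) below uses the stepsize of that theorem.

\begin{thm}\label{thm:old}
Assume (A), and let the agents follow \eqref{eq:old}.

(i) If $U\ge n$ and $\eta_t=U^2/(8U^2B^2+t)$, then
\[
\Err_t\le\frac{C'U^2}{t}\quad\text{for all }t\ge1,\qquad
\limsup_{t\to\infty}t\,\Err_t\le\frac{2B^4\rmax^2U^2}{n},
\]
where $C'=16B^4\rmax^5(1+\rmax\|\rho'\|_\infty)$.

(ii) Let $\rho\equiv1$, and let every noise have variance $\sigma^2>0$. For every admissible stepsize,
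\[
\liminf_{t\to\infty}t\,\Err_t\ge\frac{\sigma^2n}{\pi^4}.
\]
If all agents start at $1$, then also $\Err_t\ge1/32$ for $t\le n^2/3$.
\end{thm}

We use Chung's lemma \cite{Chung} in the following form. If $b_t\ge0$ and
\[
b_{t+1}\le\Big(1-\frac{\kappa+o(1)}t\Big)b_t+\frac{\gamma+o(1)}{t^{p+1}},\qquad\kappa>p>0,\quad\gamma>0,
\]
then $\limsup_t t^pb_t\le\gamma/(\kappa-p)$.

\begin{proof}
Let $e=x-x^*$ and $y_i=F(x_i)-F(x_i^*)$, with $y_0=y_{n+1}=0$. Define the symmetric $n\times n$ matrix $A$ by
\[
V:=y^TAy=\sum_{j=0}^nc_j(y_{j+1}-y_j)^2 .
\]
It is tridiagonal, with diagonal $(3,2,\dots,2,3)$ and adjacent entries $-1$. For $1\le k\le n$, the vector $(\sin k\pi q_i)_i$ is an eigenvector with eigenvalue
\[
\mu_k=4\sin^2\frac{k\pi}{2n}\in\Big[\frac{4k^2}{n^2},\frac{\pi^2k^2}{n^2}\Big].
\]
Gap $j$ has mass $m_j=F(1)/(nc_j)+y_{j+1}-y_j\ge g_j$. It follows that $\sum_jc_jm_j^2=F(1)^2/n+V$. Samples lie in $[0,B]$, so $|h_i|\le2B^2\max\{g_{i-1},g_i\}$. Hence
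\begin{equation}\label{eq:h}
E[h_i\mid x]=-\rho(x_i)(Ay)_i,\qquad\|h\|_2^2\le8B^4(\rmax^2/n+V).
\end{equation}
Given $x$, the coordinates of $h$ are independent.

\emph{The bound for all $t$.} We use the Lyapunov function
\[
\Psi(x)=\sum_{i=1}^n\int_{x_i^*}^{x_i}\frac{F(z)-F(x_i^*)}{\rho(z)}\,dz,
\]
and write $\Psi_t=\Psi(x^{(t)})$. From $1\le\rho\le\rmax$ and $\mu_1\ge4/n^2$ we get
\begin{equation}\label{eq:psi}
\frac{\|e\|_2^2}{2\rmax}\le\Psi\le\frac{\|y\|_2^2}2\le\min\Big\{\frac{n^2V}8,\frac{n\rmax^2}2\Big\}.
\end{equation}
The partial derivative $\partial_i\Psi=y_i/\rho(x_i)$ depends only on $x_i$ and has Lipschitz constant at most $L=1+\rmax\|\rho'\|_\infty$. With $C_1=4B^4\rmax^2L$, Eq.~\eqref{eq:h} gives
\[
E[\Psi_{t+1}\mid x^{(t)}]\le\Psi_t-\eta_tV+C_1\eta_t^2(1/n+V).
\]
Whenever $\eta_t\le1/(2C_1)$, it follows from \eqref{eq:psi} that
\begin{equation}\label{eq:rec}
E[\Psi_{t+1}\mid x^{(t)}]\le(1-4\eta_t/n^2)\Psi_t+C_1\eta_t^2/n .
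\end{equation}

We claim that $E\Psi_t\le C_2n\eta_t$, where $C_2=2C_1\rmax^2$. By \eqref{eq:psi}, this holds whenever $\eta_t\ge1/(4C_1)$, and in particular at $t=0$. The stepsize satisfies $\eta_{t+1}\ge\eta_t(1-\eta_t/n^2)\ge\eta_t/2$. So if $\eta_{t+1}<1/(4C_1)$, then \eqref{eq:rec} applies at time $t$, and by induction
\[
E\Psi_{t+1}\le C_2n\eta_t-(4C_2-C_1)\eta_t^2/n\le C_2n\eta_t(1-\eta_t/n^2)\le C_2n\eta_{t+1}.
\]
This proves the claim, and thus $\Err_t\le2\rmax C_2\eta_t\le C'U^2/t$.

\emph{The asymptotic bound.} Here $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ with all other parameters fixed. Since $h$ is bounded and $\|\nabla\Psi\|_2=O(\sqrt\Psi)$, we have $(\Psi_{t+1}-\Psi_t)^2=O(\eta_t^2\Psi_t+\eta_t^4)$. Combining this with \eqref{eq:rec} and $E\Psi_t=O(1/t)$ gives
\[
E\Psi_{t+1}^2\le(1-8\eta_t/n^2)E\Psi_t^2+O(t^{-3}).
\]
As $t\eta_t\to U^2\ge n^2$, Chung's lemma yields $E\Psi_t^2=O(t^{-2})$. Hence $E\|e\|_2^3=O(t^{-3/2})$.

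Let $D=\mathrm{diag}(\rho(x_i^*))$ and $H=DAD$. Since $\rho$ is Lipschitz, \eqref{eq:h} gives $E[h\mid x]=-He+O(\|e\|_2^2)$. Let $\phi$ be a unit eigenvector of $H$. Its eigenvalue $\nu$ is at least $\mu_1$, because $D_{ii}\ge1$. The gaps converge to limits that are at most $\rmax/n$, so conditional independence gives
\[
E(\phi^Th)^2\le\max_iEh_i^2+o(1)\le\beta+o(1),\qquad\beta=4B^4\rmax^2/n^2 .
\]
Therefore $b_t=E(\phi^Te^{(t)})^2$ satisfies
\[
b_{t+1}\le(1-2\nu\eta_t)b_t+\beta\eta_t^2+o(t^{-2}).
\]
Since $U^2\nu\ge4$, Chung's lemma gives $\limsup tb_t\le U^4\beta/(2U^2\nu-1)\le U^2\beta/\nu$. Now sum over an orthonormal eigenbasis and use
\[
\operatorname{tr}H^{-1}\le\operatorname{tr}A^{-1}\le\sum_{k\ge1}\frac{n^2}{4k^2}\le\frac{n^2}2 .
\]
Dividing by $n$ completes the proof of (i).

\emph{The lower bounds.} For $\rho\equiv1$ we have $E[h\mid x]=-Ae$. Averaging out the factor $\widehat\rho(x_i)$ can only reduce the variance, so
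\[
\operatorname{Var}(h_i\mid x)\ge\sigma^2(c_i^2g_i^2+c_{i-1}^2g_{i-1}^2).
\]
The right side is bounded and tends to $2\sigma^2/n^2$ with probability one. Take the unit eigenvector $\phi_i=\sqrt{2/n}\,\sin\pi q_i$ of $A$, and again put $b_t=E(\phi^Te^{(t)})^2$. For all large $t$,
\[
b_{t+1}\ge(1-\eta_t\mu_1)^2b_t+\eta_t^2\sigma^2/n^2 .
\]
Since $\eta_t>0$ infinitely often, $b_t$ is eventually positive. Applying Cauchy--Schwarz to $1=(1-\eta_t\mu_1)+\eta_t\mu_1$ then gives
\[
\frac1{b_{t+1}}\le\frac1{b_t}+\frac{n^2\mu_1^2}{\sigma^2}.
\]
Thus $\liminf tb_t\ge\sigma^2/(n^2\mu_1^2)\ge\sigma^2n^2/\pi^4$. As $\Err_t\ge b_t/n$, the first claim of (ii) follows.

If all agents start at $1$, symmetry gives $\phi^Te^{(0)}=\frac12\sum_i\phi_i\ge\sqrt{n/8}$, where we used $\sum_i\sin\pi q_i\ge\sum_i\sin^2\pi q_i=n/2$. For $t\le n^2/3$,
\[
E\,\phi^Te^{(t)}=\phi^Te^{(0)}\prod_{s<t}(1-\eta_s\mu_1)\ge\sqrt{n/8}\,\Big(1-\frac{\pi^2t}{8n^2}\Big)\ge\frac12\sqrt{n/8}.
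\]
Hence $\Err_t\ge b_t/n\ge1/32$.
\end{proof}

With $U=O(n)$, the worst-case error of \eqref{eq:old} is therefore of order $n/t$ for large $t$. This exceeds the minimax rate by a factor of order $n^2$, whichever admissible stepsize is used. The lattice coverage protocol removes that factor by using exact distances to carry $O(\log t)$ bits per agent. Agents that can store that many bits and exchange them with their neighbors can omit the offsets, and Theorem~\ref{thm:main} holds for them with the same proof. It remains open what rate is possible without memory or messages when the distance measurements are themselves noisy.

\end{document}
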